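# COUNTING EVIDENCE JUMPS: A SHORT PROOF OF THE ITERATED-LOGARITHM LAW FOR FROZEN POLICY MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the iterated-logarithm law for imitation learning with a frozen Bayesian mixture of two stochastic policies. Call a round a jump if its evidence is at least the exponential of all earlier evidence. With horizon $H$, every learning history has at most $\log^\star H$ jumps. The remaining rounds are paid for by one telescoping sum that does not involve $H$. This count replaces the multiscale potential of the original proof. We also remove the stopping time from its trajectory comparison and the coupling from its lower bound. Every assertion of the original theorem is recovered, including its constants. With one free parameter added, the same argument shows that the worst-case cumulative squared Hellinger loss is $\log^\star H+O(1)$.

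## 1 INTRODUCTION

Suppose an imitation learner mixes two policies and revises their weights only between episodes. A long episode can then be costly even when the wrong policy has little weight. How many costly episodes can there be?

Querying the expert on the learner's own states is the approach of DAgger (Ross et al., 2011). Likelihood-weighted per-step mixtures are used by Li & Zhang (2025) and Sriraman et al. (2026). For a class consisting of the expert and one other policy, Anonymous (2026, Theorem 1) proved that the worst-case cumulative squared trajectory Hellinger loss has order $\log^\star H$. That is the only earlier proof we know. Its upper bound uses a potential with one term for each level of an exponential tower, and a case analysis finds a term that decreases enough in each round.

We avoid that potential by dividing the rounds into two kinds. Rounds that exponentiate the accumulated evidence are few, for a deterministic reason. In all other rounds, the posterior odds are small enough to offset the new evidence.

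Our contributions are twofold.

1. **A simpler proof at full strength.** The upper bound follows from a quadratic supermartingale and a count of jumps. The lower bound follows by examining the episodes that contain certain marked labels (Theorem 1). No earlier result is used as a black box.

2. **The leading constant.** The same proof places the worst-case loss between $\log^\star H-\frac94$ and $\log^\star H+50$ (Theorem 2). The earlier bounds placed the leading constant between $7/8$ and $56$.

Theorem 1, its hard instance, and the reduction of the loss to a clipped information budget are due to Anonymous (2026). Appendix A compares the proofs and credits the other ideas that we use.

## 2 PROBLEM SETUP

We work in a Markov decision process (MDP) with horizon $H\ge1$, finitely many actions, and countably many states. States include the time index. The initial law and transitions are arbitrary, and rewards play no role. A policy $\pi$ induces a law $P^\pi$ on trajectories $(s_1,a_1,\dots,s_H,a_H)$. The squared Hellinger distance is $\mathsf h^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$.

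The class consists of the expert $\pi^\star$ and one other stochastic policy $\pi^1$. Let $r_t$ be the posterior odds of $\pi^1$ before round $t$, starting from $r_1=1$. Throughout round $t$ the learner follows

$$\mu_t(\cdot\mid s)=(1-w_t)\pi^\star(\cdot\mid s)+w_t\pi^1(\cdot\mid s),\qquad w_t=\frac{r_t}{1+r_t}.$$

It then receives independent labels $a'_h\sim\pi^\star(\cdot\mid s_h)$ at the $H$ visited states and sets

$$r_{t+1}=r_t\prod_{h=1}^H\frac{\pi^1(a'_h\mid s_h)}{\pi^\star(a'_h\mid s_h)}.$$

The odds are almost surely finite, so $w_t<1$. Also $w_t\le\min\{r_t,\sqrt{r_t}/2\}$. The loss in round $t$ is $\ell_t=\mathsf h^2(P^{\pi^\star},P^{\mu_t})$, and

$$\mathrm{CUM}(n,H)=\sup\sum_{t=1}^n\mathbb E\,\ell_t,$$

where the supremum is over all such MDPs and pairs of policies.

Put $d(s)=\mathsf h^2(\pi^\star(\cdot\mid s),\pi^1(\cdot\mid s))\in[0,1]$. The *evidence* of round $t$ and the evidence accumulated before it are

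$$D_t=\sum_{h=1}^H d(s_h)\in[0,H],\qquad I_t=\sum_{u<t}D_u,$$

where the first sum runs over the states visited in round $t$.

Logarithms are natural, and $\log^\star H=\min\{j\ge0:\log^{\circ j}H<1\}$. Throughout, $k=\log^\star H\ge1$. In terms of the tower $T_0=1$, $T_{j+1}=e^{T_j}$, this means

$$T_{k-1}\le H<T_k.$$

## 3 HOW OFTEN CAN THE EVIDENCE JUMP?

Why should the loss count the levels of a tower? The odds decay exponentially in the accumulated evidence, so an episode needs exponentially more evidence to incur constant loss. No episode supplies more than $H$, which limits how often this can happen.

**Theorem 1 (Iterated-logarithm law; Anonymous, 2026).** *For every integer $H\ge1$,*

$$\tfrac18\log^\star H\;\le\;\sup_{n\ge1}\mathrm{CUM}(n,H)\;\le\;56(1+\log^\star H).$$

*On the two-state instance of Appendix B.1, the total loss $S_H=\sum_{t\ge1}\mathbb E\,\ell_t$ satisfies*

$$S_H\ge\max\Big\{1-\tfrac{\sqrt3}{2},\ \tfrac78(\log^\star H-2)_+\Big\}.$$

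We prove the upper bound in the stronger form

$$\sum_{t\ge1}\mathbb E\,\ell_t\;\le\;\tfrac{15}2\sum_{t\ge1}\mathbb E\min\{1,w_tD_t\}\;\le\;\tfrac{15}2(k+3).\tag{1}$$

The first inequality concerns one episode at a time (Lemma 4). For the second, call round $t$ a *jump* if

$$D_t\ge e^{I_t}.$$

There are at most $k$ jumps, and each adds at most one to the middle sum. Every other round is charged to the expected decrease of $\sqrt{r_te^{I_t}}$, which starts at one (Lemma 5).

The complete proof is in Appendices B.1 through B.3.

## 4 WHAT ONE LEVEL OF THE TOWER COSTS

A round loses at most one, so the factor $15/2$ in (1) overcharges the jumps. Changing the quadratic in Lemma 4 reduces that factor to $1+\varepsilon$, at the price of a larger budget inside the minimum. We let $\varepsilon$ decrease as evidence accumulates. The excess charges on the jumps are then summable, and the other rounds still telescope.

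**Theorem 2 (Additive law).** *For every integer $H\ge1$,*

$$\log^\star H-\tfrac94\;\le\;S_H\;\le\;\sup_{n\ge1}\mathrm{CUM}(n,H)\;\le\;\log^\star H+50.$$

In particular, the two-state instance is within an additive constant of the worst case at every horizon. Appendix B.4 gives the proof, which is not needed for Theorem 1.

## 5 CONCLUSION

For two policies, the iterated logarithm counts the rounds in which the accumulated evidence is exponentiated. This count holds on every learning history, and it is the only place where the horizon enters the upper bound. It determines the worst-case loss up to an additive constant. We have not treated larger classes, tempered or batched updates, or return gaps.

## A PROOF DISTINCTIONS AND RELATED WORK

Table 1 compares the three steps of the two proofs. The main simplification is in the last row.

| Step | Anonymous (2026) | This paper |
|---|---|---|
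| Lower bound | Coupling to an untruncated process, then a first-exit bound (their Lemma 10) | One tail estimate at each marked label of the actual process (Lemma 3) |
| One episode | A stopping time with two exit rules, estimated separately (their Lemma 11) | One quadratic, with no stopping (Lemma 4) |
| Sum over episodes | A horizon-dependent potential with up to $1+k$ terms, analyzed in four cases (their Lemma 12) | A count of jumps and one horizon-free term (Lemma 5) |

Table 1: The steps in the two proofs of Theorem 1.

From the original proof we retain the two-state instance and its loss formula, the tower thresholds and geometric tail estimate in the lower bound, the budget $\min\{1,w_tD_t\}$, and the label estimate (7).

The inequality in Lemma 4 is not new. Bounds on the distance between two process laws in terms of conditional Hellinger distances go back at least to Kabanov et al. (1986) and Dzhaparidze & Valkeila (1990). Unclipped chain rules appear in Jayram (2009) and Foster et al. (2024). Forms equivalent to the clipped bound appear in Sriraman et al. (2026, Lemma 4) and Lee et al. (2026, Eq. (8)). The latter implies Lemma 4 with the better constant $6$. Its proof stops a harmonic-mean overlap at an exponentially distributed threshold, which produces a discount like the one in our proof. Our contribution to this step is the short derivation from a quadratic, which also adapts to Theorem 2.

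Compensating a square-root likelihood ratio by accumulated Hellinger distances is classical, as are total variation bounds with a free threshold that plays the role of our $\varepsilon$ (Jacod & Shiryaev, 2003, Chapters IV and V). Counting unusually informative rounds is familiar from eluder and elliptical potential count arguments (Russo & Van Roy, 2013, Proposition 3; Lattimore & Szepesvári, 2020, Exercise 19.3; Gales et al., 2022, Lemma 7). Lemma 5 combines these two ideas through the moving threshold $e^{I_t}$.

## B CONSTRUCTION AND PROOFS

We begin with the hard instance, then prove the two inequalities in (1), and finally sharpen the constant.

### B.1 MARKED LABELS FALL IN DIFFERENT EPISODES

The instance of Anonymous (2026) has an initial *active* state, an absorbing *failed* state, and actions $0,1,\dagger$. Action $\dagger$ leads from the active state to the failed state. The other two actions are *safe* and leave the state unchanged. The expert plays $(\frac12,\frac12,0)$ everywhere. The policy $\pi^1$ plays $(\frac14,\frac14,\frac12)$ when active and agrees with the expert after failure. All rewards may be taken to be zero.

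Each label at the active state halves the odds, and other labels leave them unchanged. Suppose that $b$ active visits precede round $t$. At each active visit in that round, the learner plays $\dagger$ with probability $p_t=w_t/2$ and each safe action with probability $(1-p_t)/2$. Every expert trajectory therefore has its probability multiplied by $(1-p_t)^H$. Hence

$$p_t=\frac1{2(1+2^b)},\qquad \ell_t=1-(1-p_t)^{H/2}.\tag{2}$$

**Lemma 3 (Marked labels).** *On this instance, $S_H\ge k-\frac94$.*

*Proof.* We may assume $k\ge3$. Number the active visits consecutively across all rounds. Every round has at least one, so every number occurs. Mark the visits numbered $m_1=1$ and $m_j=\lceil T_j\rceil$ for $j\ge2$. Then $m_2=16$ and $m_{j+1}\ge2m_j$. Let $\tau_j$ be the round containing visit $m_j$, and put

$$\delta_j=\big(1-2^{-m_j-1}\big)^{m_{j+1}/2}.$$

Fix $j\le k-2$. At most $m_j-1$ active visits precede round $\tau_j$, so $p_{\tau_j}\ge2^{-m_j-1}$. Since $H\ge\lceil T_{k-1}\rceil\ge m_{j+1}$, equation (2) gives $\ell_{\tau_j}\ge1-\delta_j$.

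Now condition on the history up to visit $m_j$, before its action is drawn. For $\tau_{j+1}=\tau_j$ to hold, the learner must take $m_{j+1}-m_j\ge m_{j+1}/2$ consecutive safe actions in the current round. This has probability at most $\delta_j$.

The rounds $\tau_j$ with $\tau_j<\tau_{j+1}$ are distinct. Therefore

$$S_H\ge\sum_{j=1}^{k-2}\mathbb E\big[\ell_{\tau_j}\mathbf 1\{\tau_j<\tau_{j+1}\}\big]\ge\sum_{j=1}^{k-2}(1-\delta_j)^2\ge k-2-2\sum_{j\ge1}\delta_j.$$

It remains to check that $\sum_j\delta_j<\frac18$. We have $\delta_1=(3/4)^8<0.11$. For $j\ge2$, the bounds $m_j\le T_j+1$ and $m_{j+1}\ge e^{T_j}$ give $\delta_j\le\exp(-(e/2)^{T_j}/8)$. Since $(e/2)^3>5/2$, $T_2>15$, and $T_{j+1}\ge T_j+3$, the quantity $(e/2)^{T_j}/8$ exceeds $12$ at $j=2$ and at least doubles with each increase of $j$. Thus $\sum_{j\ge2}\delta_j\le\sum_{i\ge1}e^{-12i}<0.01$. □

*Proof of the lower bounds in Theorem 1.* The first round alone gives

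$$S_H\ge1-(3/4)^{H/2}\ge1-\tfrac{\sqrt3}2.$$

For $k=1,2,3$ we have $H\ge1,3,16$, so the first-round loss exceeds $\frac18,\frac14,\frac78$, respectively. For $k\ge4$, Lemma 3 gives $S_H\ge k-\frac94\ge\frac78(k-2)\ge\frac k8$. Thus $S_H\ge\max\{\frac k8,\frac78(k-2)_+\}$ for every $k$. Finally, $\sup_n\mathrm{CUM}(n,H)\ge S_H$ by definition. □

### B.2 A QUADRATIC CONTROLS ONE EPISODE

**Lemma 4 (Trajectory comparison).** *Let $0\le w<1$ and $\mu=(1-w)\pi^\star+w\pi^1$. For a trajectory drawn from $P^\mu$, let $D=\sum_hd(s_h)$. Then*

$$\ell:=\mathsf h^2(P^{\pi^\star},P^\mu)\le\tfrac{15}2\,\mathbb E\min\{1,wD\}.$$

*Proof.* Let $Z_h=\prod_{i\le h}\sqrt{\pi^\star(a_i\mid s_i)/\mu(a_i\mid s_i)}$, with $Z_0=1$. Write $\mathbb E_h$ for expectation given $(s_1,a_1,\dots,s_h)$. Since $w<1$, the support of $\mu$ contains that of $\pi^\star$. Concavity gives $\sqrt\mu\ge(1-w)\sqrt{\pi^\star}+w\sqrt{\pi^1}$. These two facts yield

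$$\mathbb E_hZ_h^2=Z_{h-1}^2,\qquad\mathbb E_hZ_h\ge\big(1-wd(s_h)\big)Z_{h-1}.\tag{3}$$

The transition probabilities cancel in the trajectory likelihood ratio, so that ratio is $Z_H^2$. Hence

$$\mathbb EZ_H^2=1,\qquad\mathbb EZ_H=1-\ell,\qquad\mathbb E(Z_H-1)^2=2\ell.\tag{4}$$

Take $g(z)=z^2-4z+16=(z-4)^2+4z$. For $z\ge0$,

$$4z\le g(z)\le(z-1)^2+15.\tag{5}$$

By (3) and the left inequality in (5),

$$\mathbb E_h\,g(Z_h)\le g(Z_{h-1})+4wd(s_h)Z_{h-1}\le e^{wd(s_h)}g(Z_{h-1}).$$

Multiplying by $\exp(-w\sum_{i\le h}d(s_i))$ and iterating gives $\mathbb E[e^{-wD}g(Z_H)]\le g(1)$. On the other hand, (4) gives $\mathbb E\,g(Z_H)=g(1)+4\ell$. Subtracting and using the right inequality in (5), we obtain

$$4\ell\le\mathbb E\big[(1-e^{-wD})\,g(Z_H)\big]\le2\ell+15\,\mathbb E\big[1-e^{-wD}\big].\tag{6}$$

The claim follows from $1-e^{-x}\le\min\{1,x\}$. □

### B.3 COUNTING THE JUMPS

**Lemma 5 (Total budget).** *For every MDP and pair of policies, $\sum_{t\ge1}\mathbb E\min\{1,w_tD_t\}\le k+3$.*

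*Proof. Jumps.* Recall that round $t$ is a jump if $D_t\ge e^{I_t}$. The first jump has evidence at least $1=T_0$. Each later jump has evidence at least the exponential of that of the preceding jump, so the $j$-th jump has evidence at least $T_{j-1}$. Since $D_t\le H<T_k$, there are at most $k$ jumps. They contribute at most $k$ in total.

*Other rounds.* Put $X_t=\sqrt{r_te^{I_t}}$, so that $X_1=1$. If $D_t\le1$, then $w_tD_t\le X_tD_t$. If $1<D_t<e^{I_t}$, then $\min\{1,w_tD_t\}\le\sqrt{w_tD_t}\le X_t$. A round that is not a jump therefore contributes at most $X_t\min\{1,D_t\}$.

Let $\mathcal G_t$ consist of the earlier rounds and the trajectory of round $t$, without its labels. Given $\mathcal G_t$, those labels are independent expert draws. Thus

$$\mathbb E\big[\sqrt{r_{t+1}}\mid\mathcal G_t\big]=\sqrt{r_t}\prod_{h=1}^H\big(1-d(s_h)\big)\le\sqrt{r_t}\,e^{-D_t}.\tag{7}$$

Since $I_{t+1}=I_t+D_t$, every round satisfies

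$$X_t-\mathbb E[X_{t+1}\mid\mathcal G_t]\ge X_t\big(1-e^{-D_t/2}\big)\ge\tfrac13X_t\min\{1,D_t\}.$$

The last step uses concavity and $1-e^{-1/2}>\frac13$. In particular $0\le\mathbb EX_t\le1$, and telescoping gives $\sum_t\mathbb E[X_t\min\{1,D_t\}]\le3$. □

*Proof of the upper bound in Theorem 1.* Apply Lemma 4 with $w=w_t$, conditionally on the rounds before $t$. Summing over $t$ and applying Lemma 5 gives (1). Finally, $\frac{15}2(k+3)\le56(1+k)$. □

### B.4 PROOF OF THE ADDITIVE LAW

*Proof of Theorem 2.* The lower bound is Lemma 3. For the upper bound, we repeat the two preceding arguments with a parameter.

*One episode.* Let $0<\varepsilon\le1$, $c=1+\varepsilon$, and $\kappa=10/\varepsilon^2$. In the proof of Lemma 4, take $g(z)=(z-c)^2+\varepsilon^2$. We have $g(z)\ge2\varepsilon(z-c)$ and $g(z)\ge\varepsilon^2$. For $z\ge0$, the two inequalities in (5) are therefore replaced by

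$$2cz=2c(z-c)+2c^2\le\Big(\frac c\varepsilon+\frac{2c^2}{\varepsilon^2}\Big)g(z)\le\kappa g(z),$$

$$g(z)=(z-1)^2+2\varepsilon(c-z)\le(z-1)^2+2\varepsilon c.$$

By (3),

$$\mathbb E_h\,g(Z_h)\le g(Z_{h-1})+2cwd(s_h)Z_{h-1}\le e^{\kappa wd(s_h)}g(Z_{h-1}).$$

By (4), $\mathbb E\,g(Z_H)=g(1)+2c\ell$. Hence (6) becomes $2c\ell\le2\ell+2\varepsilon c\,\mathbb E[1-e^{-\kappa wD}]$, which gives

$$\ell\le(1+\varepsilon)\,\mathbb E\min\{1,10wD/\varepsilon^2\}.\tag{8}$$

Apply (8) in round $t$ with $\varepsilon=e^{-I_t/4}$, which is determined by the earlier rounds. Then $\mathbb E\,\ell_t\le\mathbb EY_t$, where

$$Y_t=\big(1+e^{-I_t/4}\big)\min\big\{1,\ 10w_tD_te^{I_t/2}\big\}.$$

*Jumps.* Put $A=(1-e^{-1/4})^{-1}<4.53$. Every jump has evidence at least one, so $I_t\ge j-1$ at the $j$-th jump. The sum of $Y_t$ over the jumps is therefore at most $k+\sum_{j\ge1}e^{-(j-1)/4}=k+A$.

*Other rounds.* Put $\widetilde X_t=\sqrt{r_t}\,e^{3I_t/4}$. If $D_t\le1$, then $w_t\le\sqrt{r_t}/2$ gives $Y_t\le10\widetilde X_tD_t$. If $1<D_t<e^{I_t}$, then $\min\{1,x\}\le\sqrt x$ and $w_t\le r_t$ give $Y_t\le2\sqrt{10}\,\widetilde X_t$. In both cases, $Y_t\le10\widetilde X_t\min\{1,D_t\}$.

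By (7), every round satisfies

$$\widetilde X_t-\mathbb E[\widetilde X_{t+1}\mid\mathcal G_t]\ge\widetilde X_t\big(1-e^{-D_t/4}\big)\ge A^{-1}\widetilde X_t\min\{1,D_t\}.$$

Since $\widetilde X_1=1$, the rounds that are not jumps contribute at most $10A$ in expectation. Altogether, $\sum_t\mathbb E\,\ell_t\le k+11A<k+50$. □
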